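\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\nn}[1]{\|#1\|_{\mathrm{n}}}
\newcommand{\AQ}{A_{\mathsf{QEC}}}
\newcommand{\zH}{\zeta_{\mathsf{H}}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Kr}{\mathsf{K}}
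\newcommand{\fl}{\mathsf{l}}
\newcommand{\fr}{\mathsf{r}}
\allowdisplaybreaks

\title{Exact-code bounds for the error-set parameters\\ of approximate quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elimelech, Albert, and Barg (arXiv:2608.28962) bound the error of universal recovery by two parameters of a code and an error set: the environment-leakage distance and the Knill--Laflamme Hellinger distance. Approximate codes can correct more adversarial errors than exact ones. We ask whether a good choice of code, or of error set, allows these parameters to certify that advantage.

We prove lower bounds that tie both parameters to bounds for \emph{exact} codes. For every error set that controls all unitary errors on $t$ out of $N$ qudits, a nontrivial guarantee forces the Singleton bound $K\le Cq^{\max(N-4t,0)}$ on the code dimension, with an absolute constant $C$. Over large alphabets, exact codes already reach this limit. For Pauli errors of weight at most $\tau N$ on qubits, both parameters are exponentially large for every code of dimension at least two, degenerate or not, if $\tau>1/6$ or if the rate exceeds the Elias bound or the first linear programming bound at relative distance $\min(2\tau,0.3)$. This includes all such codes that approach the quantum Hamming bound. For the same Pauli error sets, the operator-norm guarantee for the Petz map, which is known to reach the Hamming rate, cannot exceed it when $\tau\le 1/6$.
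\end{abstract}

\section{Introduction}

A quantum code corrects $t$ errors exactly if and only if it satisfies the Knill--Laflamme (KL) conditions for all operators of weight at most $2t$ \cite{KL}. These conditions are restrictive. A $K$-dimensional code on $N$ qudits of dimension $q$, with $K\ge2$, must satisfy the Singleton bound $K\le q^{N-4t}$ \cite{KL,RainsNB}. On qubits, weight enumerators \cite{SL} give the shadow bound $t\le (N+1)/6$ \cite{Rains} and linear programming (LP) bounds on the rate \cite{AL,ZC}.

Approximate quantum error correction (AQEC) escapes these restrictions \cite{CGS,BGG,MTW}. Put $\tau=t/N$. Over large alphabets, approximate codes approach rate $1-2\tau$, where exact codes stop at $1-4\tau$. On qubits, Haar-random codes approach the quantum Hamming bound, which is positive up to $\tau\approx0.189$ \cite{MTW}. In both cases the recovery error is exponentially small.

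Elimelech, Albert, and Barg developed a general theory of adversarial AQEC \cite{EAB1,EAB2}, with these gains among its motivations. In their model an error set $\calE$ controls a family of channels. A single recovery map corrects the whole family on a code $Q$ with worst-case error at most $\sqrt{\zeta(\calE,Q)}$, where $\zeta$ is the \emph{environment-leakage distance}. The Petz map of the error set does so with average-case error at most $\zH(\calE,Q)$, the \emph{KL--Hellinger distance}. These conditions are sufficient, and the known converses lose factors that grow with the error set. This leaves open which code parameters the conditions can certify. There is considerable freedom, since the code may be degenerate, and the same channels are controlled by many error sets with different values of $\zeta$ and $\zH$.

We show that this freedom does not overcome the exact-code bounds. Our first result applies to \emph{every} error set that controls all unitary errors on $t$ qudits. We prove that any $2t$ qudits are decoupled from the maximally entangled reference up to $17\zH$ in trace norm, and that
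\[
K\le 2^{29}\max(1,\zH)^6\,q^{\max(N-4t,0)}
\]
(Theorem~\ref{th:singleton}). Since $\zH^2\le2\zeta$, the environment-leakage distance is limited in the same way. For prime powers $q\ge N$ larger than an absolute constant, this settles the question: a code encoding $k$ qudits with a nontrivial guarantee exists if and only if an exact code does (Corollary~\ref{cor:iff}).

Our second result concerns qubits and the standard error set of Pauli operators of weight at most $t\le N/3$. We prove that the enumerator identities $A_w=B_w$, $w\le2t$, which characterize exact codes, hold approximately on a subcode of half the dimension. The error is polynomial in $N$ and $\zH$ and is damped by a factor $(3/4)^t$ (Theorem~\ref{th:enum}). It follows that $\zeta$ and $\zH$ are exponentially large when $\tau>1/6$, and also at rates above the Elias bound or the first LP bound at relative distance $\min(2\tau,0.3)$ (Theorem~\ref{th:rates}). Thus, for each $0<\tau<0.189$, there is an interval of rates in which a typical code has an exponentially accurate universal decoder, while both guarantees are vacuous for \emph{every} code. A third guarantee in \cite{EAB2}, stated in operator norm, does reach the Hamming rate. We show that for $\tau\le1/6$ it goes no further (Proposition~\ref{prop:hamming}).

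For stabilizer codes and Pauli errors, a restriction of this kind is easy to see: a logical operator of weight at most $2t$ produces two errors that no decoder can tell apart. A general code can instead spread its violation of the KL conditions over exponentially many errors. Moreover, $\zH$ depends on the square root of the QEC matrix, and removing the root directly costs a factor equal to the norm of that matrix, which can be exponential in $N$. Both of our main proofs avoid this loss by using the fact that errors on disjoint sets of qudits commute.

The closest earlier results are the following. Theorem~15 of \cite{EAB1} relates general errors to erasures with dimension-dependent constants. The Singleton bound for approximate codes \cite{MW} has $2t$ in place of $4t$. Ouyang and Lai \cite{OL} give linear programs for approximate codes in which upper bounds on $B_w-A_w$ are assumed; we derive such bounds from the performance of a decoder. Zabokritskiy \cite{Z} works in the opposite direction, bounding recovery errors from above by enumerators of nearly pure codes. LP bounds for error \emph{detection} appear in \cite{ABKL}. The polynomials that we use in the linear programs are known, and we credit them where they appear.

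Section~\ref{sec:model} recalls the model and introduces a quantity that lies below both parameters. Section~\ref{sec:singleton} treats arbitrary error sets, and Section~\ref{sec:pauli} treats Pauli error sets on qubits. Section~\ref{sec:numerics} compares the resulting rates. The appendix contains the estimates on Krawtchouk polynomials.

\section{Approximate quantum error correction}\label{sec:model}

Let $\calH=(\C^q)^{\otimes N}$. A code $Q$ is the image of an isometry $V:\C^K\to\calH$, and we put $P=VV^\dag$ and $\rho=P/K$. Let $\Phi$ be the maximally entangled vector of $\C^K$ with a reference system $\sR$, let $\psi=(I\otimes V)\Phi$, and let $\pi=I_{\sR}/K$. Reduced states on a set $T$ of qudits are written $\rho_T$ and $\psi_{\sR T}$. Identity factors are often omitted, and logarithms are binary.

We write $\norm{\cdot}_p$ for the Schatten norms. If the domain of an operator $M$ has dimension $k$, we put $\nn{M}=\norm{M}_2/\sqrt k$. If $M$ is also square, we put $\ntr M=\tr M/k$ and $M^\circ=M-(\ntr M)I$.

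A recovery map is a channel $L(\calH)\to L(\C^K)$. If encoding, noise, and recovery compose to a channel with Kraus operators $L_i$, the channel fidelity is $\mathcal F_{\rm ch}=\sum_i|\ntr L_i|^2$ and the average-case error is $d_{\rm ch}=\sqrt{1-\mathcal F_{\rm ch}}$. The worst-case error $d_{\rm wc}$ is the Bures distance from the identity channel, maximized over inputs entangled with a reference \cite{BO}. Both errors are at most $1$.

\subsection{The error-set model}

\begin{definition}[Controlled channels and error-set parameters \cite{EAB1,EAB2}]
Let $\calE=\{E_k\}$ be a finite set of operators on $\calH$. A channel is \emph{$\calE$-controlled} if it has Kraus operators $\sum_kc_{m,k}E_k$ with $\norm{(c_{m,k})}_\infty\le1$. The QEC matrix is $\AQ=\sum_{k,l}V^\dag E_k^\dag E_lV\otimes|k\rangle\langle l|$. With
$\mathcal B_\lambda(X)=\sum_{k,l}\tr\big((PE_l^\dag E_kP-\lambda_{k,l}P)X\big)|k\rangle\langle l|$
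and $\lambda_0=\tr_K(\AQ)/K$, set
\[
\zeta=\inf_\lambda\norm{\mathcal B_\lambda}_\diamond,\qquad
\zH=\frac1{\sqrt K}\min_{\lambda\succeq0}\big\|\sqrt{\AQ}-I\otimes\sqrt\lambda\big\|_2,\qquad
\zeta_\infty=\big\|\sqrt{\AQ}-I\otimes\sqrt{\lambda_0}\big\|_\infty .
\]
\end{definition}

We denote by $\calE_t$ the set of Pauli operators of weight at most $t$. It controls every channel whose Kraus operators lie in its span \cite{EAB1}. The guarantees under study are the following.

\begin{theorem*}[Universal recovery \cite{EAB2}]
There is a recovery map with $d_{\rm wc}\le\sqrt\zeta$ for all $\calE$-controlled channels. The Petz map of $\calE$ has $d_{\rm ch}\le\zH$ for all $\calE$-controlled channels. If $\calE=\calE_t$, it also has $d_{\rm wc}\le\zeta_\infty/\sqrt2$ for all of them.
\end{theorem*}

\subsection{The total recovery error}

Fix a recovery map with Stinespring isometry $U:\calH\to\C^K\otimes\mathcal J$. For $E\in L(\calH)$, write
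\begin{equation}\label{eq:decomp}
UEV=I_K\otimes s(E)+\Delta(E),\qquad s(E)\in\mathcal J,
\end{equation}
where the first term is the Hilbert--Schmidt projection of $UEV$ onto the operators $I_K\otimes v$, $v\in\mathcal J$. One may think of $s(E)$ as the syndrome of $E$ and of $\Delta(E)$ as the residual logical error. Both are linear in $E$, and
\begin{equation}\label{eq:pyth}
\norm{s(E)}^2+\nn{\Delta(E)}^2=\tr(\rho E^\dag E).
\end{equation}
For a noise channel with Kraus operators $F_m$ we have $\mathcal F_{\rm ch}=\sum_m\norm{s(F_m)}^2$, and hence $1-\mathcal F_{\rm ch}=\sum_m\nn{\Delta(F_m)}^2$.

\begin{definition}[Total recovery error]
Let $\xi=\xi(\calE,Q)$ be the minimum of $\sum_{E\in\calE}\nn{\Delta(E)}^2$ over all recovery maps.
\end{definition}

The quantity $\xi$ cannot decrease when operators are added to $\calE$. For $\calE_t$, it equals $|\calE_t|$ times the optimal infidelity under a uniformly random error from $\calE_t$. Our lower bounds are stated for $\xi$, and they pass to $\zeta$ and $\zH$ by the next lemma.

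\begin{lemma}\label{lem:xi}
For every code and error set, $\xi\le\zH^2\le2\zeta$.
\end{lemma}

\begin{proof}
On the support of $\Gamma=\sum_kE_kPE_k^\dag$, the Petz map has Kraus operators $R_k=V^\dag E_k^\dag\Gamma^{-1/2}$. By the polar decomposition, $R_kE_lV$ is the $(k,l)$ block of $\sqrt{\AQ}$, as observed in \cite{EAB2}. For this map, $K\sum_l\nn{\Delta(E_l)}^2$ is therefore the squared Hilbert--Schmidt distance from $\sqrt{\AQ}$ to the operators of the form $I\otimes\mu$. This gives the first inequality.

Next, applying $\mathcal B_\lambda$ to the physical part of $|\psi\rangle\langle\psi|$ gives $(\AQ^T-I\otimes\lambda)/K$. Hence $\norm{\AQ-I\otimes\lambda^T}_1\le K\norm{\mathcal B_\lambda}_\diamond$. The map $X\mapsto I\otimes\tr_K(X)/K$ contracts the trace norm, so the triangle inequality gives $\norm{\AQ-I\otimes\lambda_0}_1\le2K\zeta$. The second inequality now follows from the Powers--St{\o}rmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\norm{A-B}_1$, valid for $A,B\succeq0$ \cite{PS}.
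\end{proof}

From now on, $U$, $s$, and $\Delta$ refer to a recovery map that attains $\xi$.

\section{The Singleton bound for arbitrary error sets}\label{sec:singleton}

In this section the operators of $\calE$ need not be unitary, orthogonal, or local. We assume only that they control the errors to be corrected.

\begin{theorem}\label{th:singleton}
Let $Q\subseteq(\C^q)^{\otimes N}$ have dimension $K$, and suppose that every unitary channel acting on at most $t$ qudits is $\calE$-controlled. Then
\begin{equation}\label{eq:decouple}
\norm{\psi_{\sR T}-\pi\otimes\rho_T}_1\le17\sqrt{\xi}\qquad\text{whenever }|T|\le2t,
\end{equation}
and
\begin{equation}\label{eq:singleton}
K\le2^{29}\max(1,\xi)^3\,q^{\max(N-4t,0)}.
\end{equation}
\end{theorem}

By Uhlmann's theorem, \eqref{eq:decouple} implies that $Q$ corrects any $2t$ erasures with $1-\mathcal F_{\rm ch}\le17\zH$. By \eqref{eq:singleton}, $\zeta$ and $\zH$ grow exponentially at every fixed positive rate $N^{-1}\log_qK$ above $1-4\tau$. Over large alphabets we obtain a complete answer.

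\begin{cor}\label{cor:iff}
Let $q>2^{32}$ be a prime power, let $N\le q$, and let $k,t\ge1$ be integers. The following are equivalent.
\begin{enumerate}
\item[(i)] Some code of dimension $q^k$ has $\zeta\le1$ or $\zH\le1$ for some error set that controls all unitary channels on at most $t$ qudits.
\item[(ii)] $k\le N-4t$.
\item[(iii)] Some code of dimension $q^k$ corrects $t$ errors exactly.
\end{enumerate}
\end{cor}

\begin{proof}
Under (i), Lemma~\ref{lem:xi} gives $\xi\le2$. Then $q^k\le2^{32}q^{\max(N-4t,0)}$, which implies (ii). Under (ii), there is a quantum MDS code with parameters $[\![N,N-4t,2t+1]\!]_q$ \cite{GBR}, and a subcode gives (iii). An exact code has $\zeta(\calE_t,Q)=0$, so (iii) implies (i).
\end{proof}

\subsection{Decoupling of $2t$ qudits}

To handle all error sets at once, we use the following inequality.

\begin{theorem*}[Noncommutative little Grothendieck inequality {\cite[Appendix]{Haagerup}}]
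Let $c$ be a linear map from a matrix algebra to a Hilbert space, with $\norm{c(F)}\le\norm F_\infty$ for all $F$. Then there are density matrices $\varphi,\varphi'$ such that $\norm{c(F)}^2\le\tr(\varphi FF^\dag)+\tr(\varphi'F^\dag F)$ for all $F$.
\end{theorem*}

\begin{lemma}\label{lem:test}
Under the assumptions of Theorem~\ref{th:singleton}, one can assign to each set $T$ of at most $t$ qudits an operator $\sigma_T\succeq\rho_T$ of trace $3$ with the following property. If $T_1,T_2$ are disjoint sets of at most $t$ qudits and $X$ is a Hermitian operator on $\sR T_1T_2$, then
\begin{equation}\label{eq:test}
\big|\tr\big((\psi_{\sR T_1T_2}-\pi\otimes\rho_{T_1T_2})X\big)\big|^2
\le24\,\xi\,\tr\big((\alpha\otimes\sigma_{T_2})X^2\big),\qquad
\alpha:=\psi_{\sR T_1}+\pi\otimes\sigma_{T_1}.
\end{equation}
\end{lemma}

\begin{proof}
For $\beta\succeq0$, define the quadratic forms $\fl_\beta(Y)=\tr(\beta YY^\dag)$ and $\fr_\beta(Y)=\tr(\beta Y^\dag Y)$. We use repeatedly that tensor products preserve inequalities between positive semidefinite forms.

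\medskip\noindent\textbf{Step 1: The operators $\sigma_T$.}
For $F$ in the span of $\calE$, let $c(F)$ be the coefficient vector of least norm with $F=\sum_kc_k(F)E_k$. The map $c$ is linear. Let $F$ be a unitary on $T$. Every Kraus representation of its channel has the form $\{a_mF\}$ with $\norm a=1$. Choose one with a contractive coefficient matrix. Then $F=\sum_k(\sum_m\bar a_mc_{m,k})E_k$, so $\norm{c(F)}\le1$. Contractions are convex combinations of unitaries, and thus $\norm{c(F)}\le\norm F_\infty$ for all $F$ on $T$. Take $\varphi,\varphi'$ from the Grothendieck inequality and put $\sigma_T=\rho_T+\varphi+\varphi'$. Together with \eqref{eq:pyth}, this gives
\begin{equation}\label{eq:forms}
\norm{c(F)}^2\le(\fl_{\sigma_T}+\fr_{\sigma_T})(F),\qquad\norm{s(F)}^2\le\fr_{\sigma_T}(F).
\end{equation}

\noindent\textbf{Step 2: A bound for all operators $X$.}
Write $\sigma=\sigma_{T_2}$ and $\mathbb EX=I_{\sR}\otimes\tr_{\sR}(\pi X)$. The functional in \eqref{eq:test} is $\ell(X)=\langle\psi,(X-\mathbb EX)\psi\rangle$. Let $Y=M\otimes F$ act on $\sR T_1$ and let $G$ act on $T_2$. Since $\langle\psi,(Y\otimes G)\psi\rangle=\langle UY^\dag\psi,UG\psi\rangle$, the decomposition \eqref{eq:decomp} gives
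\[
\langle\psi,(Y\otimes G)\psi\rangle=\tr(\pi M)\langle s(F^\dag),s(G)\rangle
+\underbrace{\langle UY^\dag\psi,\Delta(G)\Phi\rangle}_{e_1(Y\otimes G)}
+\underbrace{\langle\Delta(F^\dag)\Phi,M\Phi\otimes s(G)\rangle}_{e_2(Y\otimes G)}.
\]
Extend the three terms linearly. The first vanishes on $X-\mathbb EX$. Also $e_2(\mathbb EX)=0$, because $\Delta(F^\dag)\Phi$ is orthogonal to $\Phi\otimes\mathcal J$. Hence $\ell(X)=e_1(X-\mathbb EX)+e_2(X)$.

Now substitute $\Delta(\cdot)=\sum_kc_k(\cdot)\Delta(E_k)$ and recall that $\sum_k\norm{\Delta(E_k)\Phi}^2=\xi$. The two summands of $\ell$ become functionals of norm $\sqrt\xi$ composed, respectively, with the linear maps
\[
Y\otimes G\mapsto\overline{U(Y-\mathbb EY)^\dag\psi}\otimes c(G),\qquad
M\otimes F\otimes G\mapsto M\Phi\otimes\overline{c(F^\dag)}\otimes s(G).
\]
For every $Y$ on $\sR T_1$, the Schwarz inequality $(\mathbb EY)(\mathbb EY)^\dag\preceq\mathbb E(YY^\dag)$ gives
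\[
\|(Y-\mathbb EY)^\dag\psi\|^2\le2\tr\big((\psi_{\sR T_1}+\pi\otimes\rho_{T_1})YY^\dag\big)\le2\,\fl_\alpha(Y).
\]
Moreover, $\norm{M\Phi}^2=\fl_\pi(M)=\fr_\pi(M)$. By \eqref{eq:forms}, the squared norms of the two maps are at most the forms $2\,\fl_\alpha\otimes(\fl_\sigma+\fr_\sigma)$ and $(\fl_\alpha+\fr_\alpha)\otimes\fr_\sigma$. Work in eigenbases of $\alpha$ and $\sigma$, with eigenvalues $\alpha_i$ and $\sigma_j$. Using $(\sqrt{2u}+\sqrt v)^2\le3(u+v)$, we obtain
\begin{equation}\label{eq:mixed}
|\ell(X)|^2\le3\xi\sum_{i,j,k,l}|X_{ij,kl}|^2\,(\alpha_i\sigma_j+2\alpha_i\sigma_l+\alpha_k\sigma_l).
\end{equation}

\noindent\textbf{Step 3: Removing the mixed term.}
For a general contraction $X$, the term $\alpha_i\sigma_l$ can contribute a factor of the dimension. We avoid this by treating each entry of $X$ in the better of two orders. Let $X$ be Hermitian. Form $Z$ from $X$ by keeping the entries with $\alpha_i\sigma_l<\alpha_k\sigma_j$, halving those with equality, and deleting the rest. Then $X=Z+Z^\dag$, so $\ell(X)=2\operatorname{Re}\ell(Z)$. On the support of $Z$,
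\[
2\alpha_i\sigma_l\le2\sqrt{\alpha_i\sigma_l\,\alpha_k\sigma_j}\le\alpha_i\sigma_j+\alpha_k\sigma_l.
\]
Also $|Z_{ij,kl}|^2+|Z_{kl,ij}|^2\le|X_{ij,kl}|^2$. Applying \eqref{eq:mixed} to $Z$ therefore gives
\[
|\ell(Z)|^2\le3\xi\sum_{i,j,k,l}|X_{ij,kl}|^2(\alpha_i\sigma_j+\alpha_k\sigma_l)=6\xi\tr\big((\alpha\otimes\sigma)X^2\big).\qedhere
\]
\end{proof}

\subsection{Proof of the Singleton bound}

\begin{proof}[Proof of Theorem~\ref{th:singleton}]
We have $\tr(\alpha\otimes\sigma_{T_2})=12$ and $24\cdot12<17^2$. Maximizing \eqref{eq:test} over $\norm X_\infty\le1$ proves \eqref{eq:decouple}.

For \eqref{eq:singleton}, partition the qudits into sets $T_1,T_2,T_1',T_2'$ of size at most $t$ and a remainder of total dimension $D=q^{\max(N-4t,0)}$. Put $T=T_1\cup T_2$ and $\omega=\rho_T+\sigma_{T_1}\otimes\sigma_{T_2}$, so that $\tr\omega=10$. Order the eigenvalues of $\omega$ as $\omega_1\ge\omega_2\ge\cdots$. For $j\ge0$, let $\Pi_j$ project onto the eigenvectors with index in $[2^j,2^{j+1})$. Define $T'$, $\omega'$, and $\Pi_j'$ in the same way. After exchanging $T$ and $T'$ if necessary, the vector
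\[
\phi=\sum_j\phi_j,\qquad\phi_j=\Pi_j\sum_{l\le j}\Pi_l'\,\psi,
\]
satisfies $\langle\psi,\phi\rangle=\norm\phi^2\ge1/2$.

Let $X_j$ project onto the support of the reduced state of $\phi_j$ on $\sR T$. By the Schmidt decomposition, its rank is at most $2^{j+1}D$. Since $X_j\preceq I\otimes\Pi_j$, the sum $X=\sum_jX_j$ is a projector that fixes $\phi$. Thus $\norm\phi^2=\langle X\psi,\phi\rangle\le\norm{X\psi}\norm\phi$. We conclude that
\begin{equation}\label{eq:x}
\tr(\psi_{\sR T}X)\ge\frac12,\qquad
x:=\tr\big((\pi\otimes\omega)X\big)\le\frac DK\sum_j2^{j+1}\omega_{2^j}\le\frac{40D}K,
\end{equation}
where the last step uses $\sum_j2^j\omega_{2^j}\le2\tr\omega$.

It remains to show that $x$ cannot be small. The operator $Y=\tr_{T_2}(\sigma_{T_2}X)$ on $\sR T_1$ satisfies $0\preceq Y\preceq3I$ and $\tr((\pi\otimes\sigma_{T_1})Y)\le x$. Apply Lemma~\ref{lem:test} to the pair $(\emptyset,T_1)$, for which $\alpha=4\pi$. It gives $\tr(\psi_{\sR T_1}Y)\le x+17\sqrt{\xi x}$. A second application, to the pair $(T_1,T_2)$ and the projector $X$, gives
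\[
\tfrac12-x\le\Big(24\,\xi\,\big(2x+17\sqrt{\xi x}\big)\Big)^{1/2}.
\]
If $x\le10^{-7}\max(1,\xi)^{-3}$, the right side is less than $0.37$, a contradiction. Hence \eqref{eq:x} yields $K\le4\cdot10^8\max(1,\xi)^3D$, and $4\cdot10^8<2^{29}$.
\end{proof}

\section{Pauli error sets: a weight enumerator approach}\label{sec:pauli}

On qubits, the Singleton bound is too weak to separate exact codes from Haar-random ones. In this section we obtain the separation from weight enumerators. Throughout, $q=2$ and $\xi=\xi(\calE_t,Q)$. Let $\calP_N=\{I,X,Y,Z\}^{\otimes N}$, let $|W|$ be the weight of $W\in\calP_N$, and let $\calS_r$ be the set of Pauli operators of weight exactly $r$. The Shor--Laflamme enumerators \cite{SL} of a code with encoding isometry $V$ are
\[
A_w=\sum_{W\in\calS_w}|\ntr(V^\dag WV)|^2,\qquad B_w=\sum_{W\in\calS_w}\nn{V^\dag WV}^2.
\]
Thus $A_0=B_0=1$ and $B_w-A_w=\sum_{W\in\calS_w}\nn{(V^\dag WV)^\circ}^2$. We write $A_{\le w}=A_0+\dots+A_w$.

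\subsection{Stability of the enumerator identities}

We need the following form of hypercontractivity.

\begin{theorem*}[Montanaro--Osborne \cite{MO}]
If $G$ is a Hermitian linear combination of qubit Pauli operators of weight at most $r$, then $(\ntr\,G^4)^{1/4}\le3^{r/2}\nn G$.
\end{theorem*}

For non-Hermitian $G$, splitting into Hermitian and anti-Hermitian parts gives
\begin{equation}\label{eq:hyper}
\nn{G^\dag G}\le2\cdot3^r\nn G^2.
\end{equation}

\begin{theorem}\label{th:enum}
Let $Q$ be an $N$-qubit code of dimension $K\ge2$, and let $1\le t\le N/3$. Then $Q$ has a subcode of dimension $K'=\lfloor K/2\rfloor+1$ whose enumerators satisfy
\[
0\le B_w-A_w\le200N^2\Big(\frac34\Big)^t(\xi+\xi^2)\sqrt{A_{\le w}},\qquad1\le w\le2t.
\]
\end{theorem}

No purity assumption is made. Because of the factor $(3/4)^t$, the conclusion is useful even when $\xi$ is far larger than $1$.

\begin{proof}
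\textbf{Step 1: The subcode.}
The operator $\sum_{E\in\calE_t}\Delta(E)^\dag\Delta(E)$ is positive and has trace $K\xi$. Since $K-K'+1\ge K/2$, its $K'$ smallest eigenvalues are at most $z:=2\xi$. Let $\iota:\C^{K'}\to\C^K$ be an isometry onto the span of the corresponding eigenvectors. Put $V'=V\iota$, $S_E=\iota\otimes s(E)$, and $D_E=\Delta(E)\iota$. Then
\begin{equation}\label{eq:sub}
UEV'=S_E+D_E,\qquad\sum_{E\in\calE_t}D_E^\dag D_E\preceq zI.
\end{equation}
The enumerators below are those of $V'$.

\medskip\noindent\textbf{Step 2: One pair of errors.}
Let $E,F\in\calE_t$ commute. Then $M=(V'^\dag EFV')^\circ$ is Hermitian. As $S_E^\dag S_F$ is scalar, we have $M=L^\circ+Y^\circ$, where
\[
L=S_E^\dag D_F+D_E^\dag S_F,\qquad Y=D_E^\dag D_F.
\]
Summing $\nn Y^2$ over pairs would require a bound on $\sum_ED_ED_E^\dag$, which \eqref{eq:sub} does not provide. Hermiticity lets us use $\ntr(Y^2)$ instead. Expanding $(Y^\circ)^2=(M-L^\circ)^2$ gives
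\[
\nn M^2\le|\ntr((Y^\circ)^2)|+2\nn M\nn L+\nn L^2,
\]
and therefore $\nn M^2\le6\nn L^2+2|\ntr(Y^2)|+2|\ntr Y|^2$. By cyclicity and Cauchy--Schwarz,
\[
|\tr(Y^2)|=\big|\tr\big((D_FD_E^\dag)^2\big)\big|\le\|D_FD_E^\dag\|_2^2=\tr(D_E^\dag D_ED_F^\dag D_F).
\]
It follows that
\[
\nn M^2\le12\nn{S_E^\dag D_F}^2+12\nn{S_F^\dag D_E}^2+2\,\ntr(D_E^\dag D_ED_F^\dag D_F)+2\nn{D_E}^2\nn{D_F}^2.
\]
All four terms are nonnegative. If $\calI\subseteq\calE_t\times\calE_t$ is a symmetric set of commuting pairs, summation and \eqref{eq:sub} give
\begin{equation}\label{eq:pairs}
\sum_{(E,F)\in\calI}\nn{(V'^\dag EFV')^\circ}^2\le24\Lambda z+4z^2,\qquad
\Lambda:=\max_F\Big\|\sum_{E:(E,F)\in\calI}s(E)s(E)^\dag\Big\|_\infty.
\end{equation}

\noindent\textbf{Step 3: Degeneracy.}
Fix $1\le w\le2t$ and put $r=\lceil w/2\rceil$. We claim that if $G$ lies in the span of $\calS_j$ for some $j\le r$, then
\begin{equation}\label{eq:deg}
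\nn{GV'}^2\le2N3^r\sqrt{A_{\le w}}\,\nn G^2.
\end{equation}
Suppose first that $2j\le w$. Expanding $G^\dag G$ in Pauli operators and using Cauchy--Schwarz and \eqref{eq:hyper}, we get
\[
\nn{GV'}^2=\ntr(V'^\dag G^\dag GV')\le\sqrt{A_{\le w}}\,\nn{G^\dag G}\le2\cdot3^j\sqrt{A_{\le w}}\,\nn G^2.
\]
Otherwise $j=r$ and $w=2r-1$. Group the terms of $G$ by their first nonidentity factor. This writes $G=\sum_{W\in\calS_1}WG_W$, where each $G_W$ lies in the span of $\calS_{r-1}$ and $\sum_W\nn{G_W}^2=\nn G^2$. Then $\nn{GV'}^2\le3N\sum_W\nn{G_WV'}^2$, and the first case gives \eqref{eq:deg}.

\medskip\noindent\textbf{Step 4: Counting pairs.}
Put $y=t-r$. Let $\calI$ consist of the pairs $(OE',OF')$ in which $O,E',F'\in\calP_N$ have pairwise disjoint supports, $|O|=y$, and $\{|E'|,|F'|\}=\{r,w-r\}$. These pairs commute, lie in $\calE_t\times\calE_t$, and form a symmetric set. A pair determines $O$, $E'$, and $F'$. Each $W\in\calS_w$ is the product of exactly
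\begin{equation}\label{eq:count}
\binom{2r}r\binom{N-w}y3^y\ \ge\ \frac{4^r}N\binom ty3^y
\end{equation}
pairs. For odd $w$ the count uses $2\binom{2r-1}r=\binom{2r}r$, and the inequality uses $N-w\ge t$ and $2r+1\le N$.

Given $F$, the weight $|E'|$ is determined, and there are at most $\binom ty$ choices of $O$. For each choice, the norm of $\sum_{E'}s(OE')s(OE')^\dag$ is the maximum of $\norm{s(OG)}^2$ over linear combinations $G$ of the admissible $E'$ with $\nn G=1$. Since $O$ is unitary, \eqref{eq:sub} gives $\norm{s(OG)}\le\nn{GV'}+\sqrt z$. By \eqref{eq:deg},
\[
\Lambda\le\binom ty\Big(4N3^r\sqrt{A_{\le w}}+2z\Big).
\]
Substituting this and \eqref{eq:count} into \eqref{eq:pairs}, we find
\[
B_w-A_w\le N\Big(\frac34\Big)^r3^{-y}\,(96Nz+52z^2)\sqrt{A_{\le w}}.
\]
Finally, $(3/4)^r3^{-y}\le(3/4)^t$ and $96Nz+52z^2\le200N(\xi+\xi^2)$.
\end{proof}

\subsection{Shadow and linear programming bounds}

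Put
\[
\eta=200N^3(3/4)^t(\xi+\xi^2).
\]
Since $\sqrt{A_{\le w}}\le A_{\le w}$, the subcode of Theorem~\ref{th:enum} satisfies
\begin{equation}\label{eq:mono}
\sum_{w\le2t}c_wB_w\le(1+\eta)\sum_{w\le2t}c_wA_w\qquad\text{whenever }c_0\ge c_1\ge\dots\ge c_{2t}\ge0.
\end{equation}
A proof for exact codes therefore carries over whenever it combines the identities $A_w=B_w$ with nonincreasing nonnegative weights. We first check that the argument of Rains \cite{Rains} has this property.

\begin{prop}[Shadow bound]\label{prop:shadow}
If $K\ge2$ and $3t\le N\le6t-3$, then $\eta\ge1$.
\end{prop}

\begin{proof}
Take two copies of the maximally mixed state of the subcode, and measure each pair of corresponding qubits in the Bell basis. Let $p_j$ be the probability of obtaining $j$ singlets. The operator $XX+YY+ZZ$ equals $-3$ on the singlet and $1$ on its complement, and the swap of the two copies acts as $(-1)^j$. Hence
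\begin{equation}\label{eq:shadow}
\sum_w\Big(A_w-\frac{B_w}{K'}\Big)y^w=2\sum_{j\text{ odd}}p_j(1+y)^{N-j}(1-3y)^j.
\end{equation}
Let $m=2t-1$, so that $m$ is odd and $3m\ge N$, and put
\[
g(y)=\frac{(1+y)^{2m-N}}{(1-y)^{m+1}}=\frac1{1-y}\cdot\frac{(1+y)^{3m-N}}{(1-y^2)^m}.
\]
The Taylor coefficients of $g$ are positive and nondecreasing. Thus the numbers $c_w=[y^{m-w}]g(y)$ satisfy the condition in \eqref{eq:mono}, with $c_0>0$.

The substitution $u=y(1-y)/(1+y)^2$ has $du=(1-3y)(1+y)^{-3}dy$ and $1-8u=(1-3y)^2/(1+y)^2$. Computing a residue at the origin, we obtain for $j=2l+1$
\[
[y^m]\,g(y)(1+y)^{N-j}(1-3y)^j=[u^m](1-8u)^l\le0.
\]
Multiplying \eqref{eq:shadow} by $g$ and extracting the coefficient of $y^m$ now gives $K'\sum c_wA_w\le\sum c_wB_w$. By \eqref{eq:mono}, $1+\eta\ge K'\ge2$.
\end{proof}

We turn to bounds on the rate. Let $\chi(W,W')=\pm1$ according to whether $W$ and $W'$ commute or anticommute. For a function $f$ on $\calP_N$, put $\hat f(W')=\sum_W\chi(W,W')f(W)$ and $\tilde f=2^{-N}\hat f$. A radial function, and its transform, are written as functions of the weight. In this notation, the quantum MacWilliams identity \cite{SL} for a code of dimension $K$ reads
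\begin{equation}\label{eq:macw}
\sum_wf(w)B_w=K\sum_w\tilde f(w)A_w.
\end{equation}

\begin{prop}[LP bound]\label{prop:lp}
Let $K\ge2$ and $1\le t\le N/3$. Let $f$ be radial, with $\tilde f\ge0$, $\tilde f(0)>0$, and $f(v)\le0$ for $v>2t$. Suppose that $K_0>0$ and
\begin{equation}\label{eq:order}
f(v)\le K_0\tilde f(w)\qquad\text{for all }w\le v.
\end{equation}
Then $K\le2(1+\eta)K_0$.
\end{prop}

For exact codes, Ashikhmin and Litsyn \cite{AL} obtain $K\le K_0$ and need \eqref{eq:order} only for $w=v$.

\begin{proof}
The numbers $c_w=\max(0,\max_{v\ge w}f(v))$ are nonincreasing and satisfy $c_w\le K_0\tilde f(w)$. Applying \eqref{eq:macw} and \eqref{eq:mono} to the subcode gives
\[
K'\sum_{w\le2t}\tilde f(w)A_w\le\sum_{w\le2t}c_wB_w\le(1+\eta)K_0\sum_{w\le2t}\tilde f(w)A_w.
\]
The sum on the left is positive, and $K\le2K'$.
\end{proof}

To state the asymptotic result, let
\begin{gather*}
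H(x)=-x\log x-(1-x)\log(1-x)+x\log3,\\
J(\delta)=\tfrac34\Big(1-\sqrt{1-\tfrac43\delta}\Big),\qquad
\gamma(\delta)=\tfrac34-\tfrac\delta2-\tfrac12\sqrt{3\delta(1-\delta)},\\
R^*(\delta)=\min\big\{1-H(J(\delta)),\ H(\gamma(\delta))-1\big\}.
\end{gather*}
The two terms in $R^*$ are the Elias bound and the first LP bound. The function $\gamma$ is a decreasing involution of $[0,3/4]$. The quantum Hamming rate is $1-H(\tau)$.

\begin{theorem}\label{th:rates}
Fix $0<\tau\le1/3$ and put $t=\lfloor\tau N\rfloor$. Let $Q_N$ be $N$-qubit codes of dimensions $K_N\ge2$. Suppose that
\[
\tau>\frac16\qquad\text{or}\qquad\liminf_{N\to\infty}\frac{\log K_N}N>R^*\big(\min(2\tau,0.3)\big).
\]
Then, for all sufficiently large $N$,
\[
2\zeta(\calE_t,Q_N)\ \ge\ \zH(\calE_t,Q_N)^2\ \ge\ \xi(\calE_t,Q_N)\ \ge\ \frac{(4/3)^{t/2}}{20N^{3/2}}.
\]
\end{theorem}

The same lower bound holds for any error set containing $\calE_t$, so exponential growth persists for $\tau>1/3$. Since $J(2\tau)>\tau$ and $J(0.3)=0.16905\ldots>1/6$, we have
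\[
R^*(\min(2\tau,0.3))<1-H(\tau)\qquad\text{for all }0<\tau\le1/6.
\]
The theorem therefore applies to every family that approaches a positive Hamming rate with $\tau>0$.

The proof uses the Krawtchouk polynomial $\Kr_r=\widehat{1_{\calS_r}}$ and the intersection numbers $m_r=1_{\calS_r}*1_{\calS_r}$, where convolution is taken in the Pauli group modulo phases. Thus $m_r(w)$ counts the pairs in $\calS_r\times\calS_r$ with a given product of weight $w$. The following comparison is proved in Appendix~\ref{app:kraw}. Comparisons of this type go back to \cite{AL}.

\begin{lemma}\label{lem:kraw}
\begin{enumerate}
\item[(a)] If $1\le r\le0.17N$ and $0\le w\le v\le N/3$, then $|\calS_r|\,m_r(v)\le(N+1)\Kr_r(w)^2$.
\item[(b)] Fix $a_0$ with $\gamma(0.3)<a_0<3/4$. If $r=a_0N+o(N)$, then $\Kr_r(v)^2\le2^{o(N)}|\calS_r|\,m_r(w)$, uniformly for $0\le w\le v\le\gamma(a_0)N+o(N)$.
\end{enumerate}
\end{lemma}

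\begin{proof}[Proof of Theorem~\ref{th:rates}]
It suffices to show that $\eta\ge1$ for large $N$. Indeed, this forces $\xi\ge1$ eventually, and then $400N^3(3/4)^t\xi^2\ge1$. For $\tau>1/6$, apply Proposition~\ref{prop:shadow}. Otherwise put $\delta=\min(2\tau,0.3)$. We give two choices of $f$ in Proposition~\ref{prop:lp}, for which $N^{-1}\log K_0$ approaches the two terms of $R^*(\delta)$. The assumption on the rate then forces $\eta\ge1$.

\medskip\noindent\textbf{The Elias bound.}
Fix $0<a<J(\delta)$, and put $r=\lfloor aN\rfloor$ and $d_0=2r-4r^2/(3N)$. For large $N$, we have $r\le0.17N$ and $d_0+1\le\min(2t,N/3)$. As in the classical Johnson bound, represent $E\in\calS_r$ by the indicator vector $x_E\in\mathbb R^{4N}$ of its $N$ letters, and let $\bar x$ be the mean of these vectors. Then $\langle x_E,\bar x\rangle=\norm{\bar x}^2=N-d_0$, and so
\[
\langle x_E-\bar x,x_F-\bar x\rangle=d_0-|EF|.
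\]
This kernel is therefore positive semidefinite on $\calS_r$. For $f(w)=(d_0+1-w)m_r(w)$ it follows that
\[
\hat f(W)=\sum_{E,F\in\calS_r}(d_0+1-|EF|)\chi(E,W)\chi(F,W)\ge\Kr_r(|W|)^2.
\]
By Lemma~\ref{lem:kraw}(a), condition \eqref{eq:order} holds with $K_0=N(N+1)2^N/|\calS_r|=2^{N(1-H(a))+o(N)}$. Let $a$ increase to $J(\delta)$.

\medskip\noindent\textbf{The first LP bound.}
We use the spectral form \cite{NS,BN} of the polynomial of \cite{MRRW}. Fix $\gamma(\delta)<a<3/4$ and put $r=\lfloor aN\rfloor$. Let $\mathsf A$ be convolution with $1_{\calS_1}$, so that $\widehat{\mathsf Ag}(w)=(3N-4w)\hat g(w)$. In the basis of normalized indicators of the sets $\calS_j$, the operator $\mathsf A$ is tridiagonal, with diagonal entries $2j$ and off-diagonal entries $\sqrt{3(j+1)(N-j)}$.

Let $\phi=\sum_j\phi_j1_{\calS_j}\ge0$ be the Perron eigenvector of its compression to $r\le j\le r+\sqrt N$, with eigenvalue $\theta$. Then $\mathsf A\phi\ge\theta\phi$ pointwise. Testing the tridiagonal matrix on the all-ones vector shows that
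\[
\theta\ge N\big(2a+2\sqrt{3a(1-a)}\big)-o(N)=3N-4\gamma(a)N-o(N).
\]
Hence $d:=(3N-\theta)/4+1\le\gamma(a)N+o(N)$, which is at most $2t$ for large $N$. For $f(w)=(d-w)\hat\phi(w)^2$ we get
\[
\tilde f=2^N\Big(\tfrac14(\mathsf A\phi-\theta\phi)*\phi+\phi*\phi\Big)\ge2^N\sum_j\phi_j^2\,m_j.
\]
For $w\le v\le d$, Cauchy--Schwarz and Lemma~\ref{lem:kraw}(b) give
\[
f(v)\le N^2\sum_j\phi_j^2\,\Kr_j(v)^2\le2^{NH(a)+o(N)}\sum_j\phi_j^2\,m_j(w).
\]
So \eqref{eq:order} holds with $K_0=2^{N(H(a)-1)+o(N)}$. Let $a$ decrease to $\gamma(\delta)$.
\end{proof}

\begin{remark}[Random errors]
Since $\xi$ is a minimum over all recovery maps, Theorem~\ref{th:rates} is also a converse for ordinary decoding. Under its assumptions and for large $N$, every decoder has infidelity at least $1/|\calE_t|$ against a uniformly random error from $\calE_t$. On the depolarizing channel with error probability $p\le3/4$, each error in $\calE_t$ has probability at least $(p/3)^t(1-p)^{N-t}$, so
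\[
1-\mathcal F_{\rm ch}\ge(p/3)^t(1-p)^{N-t}.
\]
This is a minimum-distance bound on the error exponent, valid without any stabilizer structure.
\end{remark}

\subsection{The worst-case Petz guarantee}

The parameter $\zeta_\infty$ behaves differently. At any fixed rate below $1-H(\tau)$, a Haar-random code has $\|\sqrt{\AQ}-I\|_\infty\le2^{-\Omega(N)}$ with high probability \cite[Theorem~1.11]{MTW}, and hence $\zeta_\infty\le2^{-\Omega(N)}$. Unlike that condition, smallness of $\zeta_\infty$ permits degeneracy, so a dimension count does not bound the rate. For $\tau\le1/6$ the Hamming rate is nevertheless the limit.

\begin{prop}\label{prop:hamming}
If $1\le t\le N/6$, then every $N$-qubit code $Q$ satisfies
\[
K\le(N+1)\big(1+4\zeta_\infty(\calE_t,Q)^2\big)\frac{2^N}{|\calS_t|}.
\]
\end{prop}

\begin{proof}
Both $\AQ$ and $I\otimes\lambda_0$ have trace $K|\calE_t|$. The identity $A-B=\sqrt A(\sqrt A-\sqrt B)+(\sqrt A-\sqrt B)\sqrt B$ therefore gives $\norm{\AQ-I\otimes\lambda_0}_2^2\le4\zeta_\infty^2K|\calE_t|$. The blocks of this difference are the operators $(V^\dag EFV)^\circ$. Keeping those with $E,F\in\calS_t$, we find that the enumerators of $Q$ satisfy
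\[
\sum_wm_t(w)(B_w-A_w)\le4\zeta_\infty^2|\calE_t|\le4\zeta_\infty^2(N+1)|\calS_t|.
\]
Put $\Sigma=\sum_w\Kr_t(w)^2A_w$, so that $\Sigma\ge|\calS_t|^2$. Apply \eqref{eq:macw} to $f=m_t$, which vanishes beyond $2t\le N/3$. By Lemma~\ref{lem:kraw}(a),
\[
2^{-N}K\Sigma=\sum_wm_t(w)B_w\le(N+1)\Big(\frac\Sigma{|\calS_t|}+4\zeta_\infty^2|\calS_t|\Big).
\]
Divide by $2^{-N}\Sigma$.
\end{proof}

\section{Numerical comparison}\label{sec:numerics}

The table compares two rates for the qubit error set $\calE_t$, rounded to three decimals. The first is approached by Haar-random codes under the error-set Petz map. The second is the upper bound of Theorem~\ref{th:rates} for any code family with subexponential $\zeta$ or $\zH$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Error fraction $\tau$&0.05&0.10&0.125&0.15&0.18\\
\midrule
Hamming rate $1-H(\tau)$&0.634&0.373&0.258&0.152&0.035\\
Upper bound for subexponential $\zeta$ or $\zH$&0.624&0.336&0.204&0.050&no code with $K\ge2$\\
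\bottomrule
\end{tabular}
\end{center}

We do not claim that the second row is attained. Stronger LP bounds for exact codes were recently obtained by Zhang and Chen \cite{ZC}, and we have not checked whether they can be brought to the form required by Proposition~\ref{prop:lp}. We also do not know whether Theorem~\ref{th:rates} extends to all the error sets allowed in Theorem~\ref{th:singleton}.

\appendix
\section*{Appendix}
\section{Krawtchouk polynomials and intersection numbers}\label{app:kraw}

We prove Lemma~\ref{lem:kraw} by comparing ratios of consecutive values, a standard device for Krawtchouk polynomials \cite{MRRW,KaL,AL}. Below, $a=r/N$ and $x=w/N$.

\subsection{The limiting ratios}

For $0<a<3/4$ and $0\le x\le\gamma(a)$, let
\[
\kappa(a,x)=\frac{b+\sqrt{b^2-12x(1-x)}}{6(1-x)},\qquad b=3-4a-2x.
\]
This is the larger root of $3(1-x)\kappa^2-b\kappa+x$, and it lies in $(0,1)$. It decreases in $a$. It also decreases in $x$, because the $x$-derivative of the quadratic is $(1-\kappa)(1+3\kappa)>0$.

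For $0\le x\le1/3$ with $x<2a$, let $y(a,x)\in(0,1)$ solve
\begin{equation}\label{eq:saddle}
x\,\frac{1+2y}{1+y}+(1-x)\frac{6y^2}{1+3y^2}=2a,
\end{equation}
and put $y(a,x)=0$ if $x\ge2a$. Define
\[
\mu(a,x)=\frac{2y+2y^2}{1+3y^2}=1-\frac{(1-y)^2}{1+3y^2},\qquad y=y(a,x).
\]
The left side of \eqref{eq:saddle} increases in both $x$ and $y$. Hence $y$ and $\mu$ are nondecreasing in $a$ and nonincreasing in $x$.

\begin{lemma}\label{lem:table}
If $a\le0.17$ and $x\le1/3$, then $\mu\le\kappa^2$. If $a\ge0.2$ and $x\le\min(0.3,\gamma(a))$, then $\kappa^2\le\mu$. If $a\ge0.2$ and $x\le0.3$, then $\mu>1/4$.
\end{lemma}

\begin{proof}
Note that $\gamma(0.17)>1/3$ and $\gamma(0.2)>0.3$. By monotonicity in $a$, it suffices to treat $a=0.17$ and $a=0.2$. By monotonicity in $x$, it suffices to compare opposite endpoints of the intervals below. Each bound on $y$ is verified by substitution into \eqref{eq:saddle}, and the other entries follow from the formulas for $\mu$ and $\kappa$.
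\begin{center}\small
\begin{tabular}{lccccc}
\toprule
$a=0.17$&$[0,.08]$&$[.08,.17]$&$[.17,.25]$&$[.25,.32]$&$[.32,1/3]$\\
\midrule
$y$ at left end $\le$&.262&.227&.180&.122&.050\\
$\mu$ at left end $\le$&.549&.483&.388&.263&.105\\
$\kappa^2$ at right end $\ge$&.552&.486&.401&.274&.228\\
\bottomrule
\end{tabular}

\medskip
\begin{tabular}{lccccccc}
\toprule
$a=0.2$&$[0,.07]$&$[.07,.13]$&$[.13,.175]$&$[.175,.21]$&$[.21,.24]$&$[.24,.27]$&$[.27,.3]$\\
\midrule
$y$ at right end $\ge$&.260&.233&.210&.190&.171&.151&.128\\
$\mu$ at right end $\ge$&.544&.494&.448&.408&.368&.325&.275\\
$\kappa^2$ at left end $\le$&.538&.494&.448&.405&.366&.325&.273\\
\bottomrule
\end{tabular}
\end{center}
The last assertion follows from $\mu(0.2,0.3)\ge0.275$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kraw}}

\noindent\textbf{Step 1: Intersection numbers.}
For $|W|=w$, we have $\sum_{E\in\calP_N}y^{|E|+|EW|}=(2y+2y^2)^w(1+3y^2)^{N-w}$. Hence
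\[
m_r(w)\le M(w):=\inf_{0<y\le1}y^{-2r}(2y+2y^2)^w(1+3y^2)^{N-w}.
\]
The function $M$ is nonincreasing, and $|\calS_r|\le M(0)=2^{NH(a)}\le(N+1)|\calS_r|$. For $w<2r$ the infimum is attained at $y(a,w/N)$, and for $w>2r$ it is zero. Substituting the minimizer for $w$ into the expression for $w+1$, and conversely, gives
\begin{equation}\label{eq:Mratio}
\mu\Big(a,\frac{w+1}N\Big)M(w)\le M(w+1)\le\mu\Big(a,\frac wN\Big)M(w),\qquad w+1\le N/3.
\end{equation}

\noindent\textbf{Step 2: Krawtchouk polynomials.}
We have $\Kr_r(0)=|\calS_r|$, and the eigenvalue equation $\mathsf A\Kr_r=(3N-4r)\Kr_r$ reads
\begin{equation}\label{eq:rec}
3(N-w)\Kr_r(w+1)=(3N-4r-2w)\Kr_r(w)-w\Kr_r(w-1).
\end{equation}
The ratios $k_w=\Kr_r(w+1)/\Kr_r(w)$ therefore satisfy $k_0=\kappa(a,0)$ and
\begin{equation}\label{eq:kratio}
k_w-\kappa(a,x)=\frac{x}{3(1-x)\,\kappa(a,x)\,k_{w-1}}\big(k_{w-1}-\kappa(a,x)\big).
\end{equation}
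Since $\kappa$ decreases in $x$, induction gives $k_w\ge\kappa(a,x)>0$ whenever $x\le\gamma(a)$.

\medskip\noindent\textbf{Step 3: Part (a).}
By \eqref{eq:Mratio}, Lemma~\ref{lem:table}, and Step~2,
\[
m_r(v)\le M(w)\le M(0)\prod_{u<w}\kappa(a,u/N)^2\le(N+1)\frac{\Kr_r(w)^2}{|\calS_r|}.
\]

\noindent\textbf{Step 4: Part (b).}
For large $N$, we have $0.2\le a<3/4$ and $v\le0.3N$. We first show that
\begin{equation}\label{eq:types}
m_r(w)\ge N^{-O(1)}M(w).
\end{equation}
Fix $W\in\calS_w$ and put $y=y(a,x)\in[0.128,1)$. Draw $E$ with probability proportional to $y^{|E|+|EW|}$. Then $m_r(w)/M(w)$ is the probability that $|E|=|EW|=r$. The letters of $E$ are independent. Within the support of $W$, let $n_1$ and $n_2$ count the positions where $E$ agrees with $W$ and with $I$, respectively. Let $n_3$ count the nonidentity letters of $E$ outside that support. Then $|E|=w-n_2+n_3$ and $|EW|=w-n_1+n_3$, and both have mean $r$ by \eqref{eq:saddle}. The values $n_1=n_2=\lfloor w/(2+2y)\rfloor$ and $n_3=r-w+n_1$ realize the event and lie within $1$ of their means. All letter probabilities are bounded below, so Stirling's formula gives \eqref{eq:types}.

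Now fix $0<\epsilon<\gamma(a_0)$ and put $v_0=\lfloor(\gamma(a_0)-\epsilon)N\rfloor$. For $w\le v_0$, the factor in \eqref{eq:kratio} is at most $x/(3(1-x)\kappa^2)$. This is the ratio of the smaller root of the quadratic to the larger one, and it is bounded away from $1$ on this range. On the same range, $\kappa$ is Lipschitz and bounded away from $0$. Hence $k_w=\kappa(a,x)(1+O_\epsilon(1/N))$. Lemma~\ref{lem:table} and \eqref{eq:Mratio} then give
\[
\Kr_r(v)^2\le O_\epsilon(1)\,|\calS_r|^2\prod_{u<v}\mu(a,u/N)\le O_\epsilon(1)\,|\calS_r|\,M(v),\qquad v\le v_0.
\]
At most $\epsilon N+o(N)$ values of $v$ remain. At each of these steps, \eqref{eq:rec} shows that the larger of two consecutive values of $|\Kr_r|$ at most doubles, while $M$ decreases by a factor of at most $4$. Thus $\Kr_r(v)^2\le2^{4\epsilon N+o(N)}|\calS_r|M(v)$ on the whole range. Combining this with $M(v)\le M(w)$ and \eqref{eq:types}, and letting $\epsilon\to0$, completes the proof. \qed

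\begin{thebibliography}{99}\small
\bibitem{ABKL} A.~Ashikhmin, A.~Barg, E.~Knill, and S.~Litsyn. Quantum error detection II: Bounds. \emph{IEEE Trans. Inf. Theory}, 46(3), 2000. arXiv:quant-ph/9906131.
\bibitem{AL} A.~Ashikhmin and S.~Litsyn. Upper bounds on the size of quantum codes. \emph{IEEE Trans. Inf. Theory}, 45(4), 1999. arXiv:quant-ph/9709049.
\bibitem{BN} A.~Barg and D.~Nogin. Spectral approach to linear programming bounds on codes. \emph{Probl. Inf. Transm.}, 42, 2006.
\bibitem{BO} C.~B\'eny and O.~Oreshkov. General conditions for approximate quantum error correction and near-optimal recovery channels. \emph{Phys. Rev. Lett.}, 104:120501, 2010.
\bibitem{BGG} T.~Bergamaschi, L.~Golowich, and S.~Gunn. Approaching the quantum Singleton bound with approximate error correction. In \emph{Proc. STOC}, 2024.
\bibitem{CGS} C.~Cr\'epeau, D.~Gottesman, and A.~Smith. Approximate quantum error-correcting codes and secret sharing schemes. In \emph{Proc. EUROCRYPT}, 2005.
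\bibitem{EAB1} D.~Elimelech, V.~V.~Albert, and A.~Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995, 2026.
\bibitem{EAB2} D.~Elimelech, V.~V.~Albert, and A.~Barg. Universal recovery in approximate quantum error correction. arXiv:2608.28962, 2026.
\bibitem{GBR} M.~Grassl, T.~Beth, and M.~R\"otteler. On optimal quantum codes. \emph{Int. J. Quantum Inf.}, 2:55--64, 2004.
\bibitem{Haagerup} U.~Haagerup. The Grothendieck inequality for bilinear forms on $C^*$-algebras. \emph{Adv. Math.}, 56:93--116, 1985.
\bibitem{KaL} G.~Kalai and N.~Linial. On the distance distribution of codes. \emph{IEEE Trans. Inf. Theory}, 41(5), 1995.
\bibitem{KL} E.~Knill and R.~Laflamme. Theory of quantum error-correcting codes. \emph{Phys. Rev. A}, 55:900--911, 1997.
\bibitem{MTW} F.~Ma, X.~Tan, and J.~Wright. Haar random codes attain the quantum Hamming bound, approximately. arXiv:2510.07158, 2025.
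\bibitem{MW} M.~Mamindlapally and A.~Winter. Singleton bounds for entanglement-assisted classical and quantum error correcting codes. \emph{IEEE Trans. Inf. Theory}, 69, 2023.
\bibitem{MRRW} R.~J.~McEliece, E.~R.~Rodemich, H.~Rumsey, and L.~R.~Welch. New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. \emph{IEEE Trans. Inf. Theory}, 23:157--166, 1977.
\bibitem{MO} A.~Montanaro and T.~J.~Osborne. Quantum Boolean functions. \emph{Chicago J. Theoret. Comput. Sci.}, 2010. arXiv:0810.2435.
\bibitem{NS} M.~Navon and A.~Samorodnitsky. On Delsarte's linear programming bounds for binary codes. In \emph{Proc. FOCS}, 2005.
\bibitem{OL} Y.~Ouyang and C.-Y.~Lai. Linear programming bounds for quantum channels acting on quantum error-correcting codes. arXiv:2108.04434, 2021.
\bibitem{PS} R.~T.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Commun. Math. Phys.}, 16:1--33, 1970.
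\bibitem{RainsNB} E.~M.~Rains. Nonbinary quantum codes. \emph{IEEE Trans. Inf. Theory}, 45(6), 1999.
\bibitem{Rains} E.~M.~Rains. Quantum shadow enumerators. \emph{IEEE Trans. Inf. Theory}, 45(7), 1999. arXiv:quant-ph/9611001.
\bibitem{SL} P.~Shor and R.~Laflamme. Quantum analog of the MacWilliams identities for classical coding theory. \emph{Phys. Rev. Lett.}, 78:1600, 1997.
\bibitem{Z} A.~L.~Zabokritskiy (Yohananov). Pauli-ball discrepancy and stability of quantum codes. arXiv:2610.34399, 2026.
\bibitem{ZC} Y.-X.~Zhang and J.-L.~Chen. The first and second linear programming bounds for quantum codes and their spectral improvement. arXiv:2611.35732, 2026.
\end{thebibliography}

\end{document}
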